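# An $O(n\sqrt{k+1}\,\log^3 n)$ Algorithm for Constant Capacity Lotsizing with Backlogging and $k$ Speculative Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single item lotsizing over $n$ periods with backlogging, a constant batch size and a time-dependent bound on the number of batches. Each batch has a set-up cost and all other costs are linear. Van Vyve solved this problem in $O(n^3)$ time. We give a deterministic algorithm using $O(n\sqrt{k+1}\log^3 n)$ arithmetic operations, where $k\le n$ counts the periods whose demand can be served from another period at a lower unit cost.

Every instance is thus solved in $O(n^{3/2}\log^3 n)$ time. With Wagner-Whitin costs and backlogging ($k=0$) the bound is $O(n\log^3 n)$, whereas Van Vyve asked whether $O(n^2\log n)$ is possible. We also show that an algorithm with $k^{\eta}$ in place of $\sqrt k$ would find a minimum weight triangle in an $N$-vertex graph with polynomially bounded integer weights in $N^{2+2\eta+o(1)}$ time.

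**Keywords:** lotsizing, complexity, constant batch size, backlogging, proximity.

## 1 Introduction

A known demand for one item must be met over $n$ periods, from current production, from stock or by backlogging. Production takes place in batches of a fixed size, which need not be full. At most $m_t$ batches can be installed in period $t$, and each incurs a set-up cost. Production, holding and backlogging costs are linear and time-dependent. We denote this problem by LSB.

Without capacities the problem is solvable in $O(n\log n)$ time [18]. For one batch per period, Florian and Klein [7] gave an $O(n^4)$ algorithm, which van Hoesel and Wagelmans [17] improved to $O(n^3)$ when there is no backlogging. Pochet and Wolsey [14] obtained $O(n^3)$ for an unlimited number of batches, also without backlogging. Van Vyve [19] proved the bound $O(n^3)$ for LSB itself. He obtained $O(n^2\log n)$ for Wagner-Whitin costs without backlogging and asked whether this extends to backlogging.

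Later algorithms for more general cost functions remain cubic in the constant capacity case [10, 11, 13]. An $O(n\log n)$ algorithm is known for one batch per period and nonincreasing set-up costs [6]. We know of no published subcubic bound for LSB.

Call a period *speculative* if its demand can be served from another period at a lower unit cost, ignoring set-ups and capacities. Our main result (Theorem 13) is that LSB with $k$ speculative periods is solvable in $O(n\sqrt{k+1}\log^3 n)$ time. Wagner-Whitin costs are exactly the case $k=0$, so the question above has a positive answer, with a near-linear bound.

We do not enumerate regeneration intervals. We first show that an optimal plan stays within two batches of an optimal plan that uses full batches only, which leaves $O(n)$ states per period. In a nonspeculative period we then update all these states together in polylogarithmic time. Speculative periods are treated in groups of about $\sqrt k$.

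Several ingredients have precedents. Proximity theorems are classical in convex optimization [9], although the production cost here is not convex. Threshold rules for full batch ordering go back to Veinott [20]; see also [8]. Our monotonicity proofs are lattice arguments in the manner of Topkis [16], applied to a system of difference constraints of the type studied in [4]. Monge matrix searching is a standard tool in lotsizing, used recently in [13].

Section 2 fixes the notation and Section 3 proves the proximity result. Sections 4 and 5 treat problems without and with speculative periods, and each begins with its building blocks. Section 5 ends with the reduction from minimum weight triangle. Section 6 lists open questions.

## 2 Preliminaries

The batch size is normalized to 1 and $n\ge2$. Period $t$ has a demand $d_t\ge0$, an integer bound $m_t\ge 0$, a set-up cost $f_t$ per batch, and unit costs $p_t,h_t,g_t$ for production, holding and backlogging. All data are rational. Running times count comparisons and arithmetic operations, including integer parts. As in [19, Section 4.3], the initial and final stock and backlog are zero. Problem LSB is

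$$
\begin{aligned}
\min\ &\textstyle\sum_t (f_ty_t+p_tx_t+h_ts_t+g_tr_t),\\
&s_{t-1}-r_{t-1}+x_t=d_t+s_t-r_t && 1\le t\le n,\\
&0\le x_t\le y_t,\quad y_t\in\{0,\dots,m_t\},\quad s_t,r_t\ge0 && 1\le t\le n.
\end{aligned}
$$

Let $D_t=d_1+\dots+d_t$. We assume $D_n\le\sum_t m_t$ and $h_t+g_t\ge0$ for $t<n$, since otherwise LSB is infeasible or unbounded. We also assume $f_t\ge0$, since batches of negative cost can all be installed in advance.

We work with the cumulative production $X_t=x_1+\dots+x_t$. Let $H_n(X)=p_nX$ and, for $t<n$,

$$H_t(X)=(p_t-p_{t+1})X+h_t(X-D_t)^++g_t(D_t-X)^+ .$$

Each $H_t$ is convex, and is affine on either side of $D_t$. Let $c_t(x)=f_t\lceil x\rceil$ for $0\le x\le m_t$, and $c_t(x)=\infty$ otherwise. Then LSB reads

$$\min\Big\{\sum_{t=1}^n c_t(X_t-X_{t-1})+H_t(X_t)\ :\ X_0=0,\ X_n=D_n\Big\}.\tag{1}$$

A solution of finite cost is a *plan*. Period $t$ is *fractional* in a plan if $x_t\notin\mathbb Z$. The *residue* of a number is its fractional part.

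**Definition 1.** Period $t$ is *speculative* if $p_i+h_i+\dots+h_{t-1}<p_t$ for some $i<t$, or $p_i+g_t+\dots+g_{i-1}<p_t$ for some $i>t$. The number of speculative periods is $k$.

Two linear scans find these periods. We have $k=0$ exactly when the Wagner-Whitin conditions $p_t+h_t\ge p_{t+1}$ and $p_{t+1}+g_t\ge p_t$ hold for all $t<n$.

In a nonspeculative period we shall allow negative production, that is, disposal with a refund of $p_t$ per unit. For such a period let $\bar c_t(x)=f_t\lceil x^+\rceil$ for $x\le m_t$, and $\bar c_t(x)=\infty$ otherwise. For a speculative period let $\bar c_t=c_t$. A *relaxed plan* is a solution of finite cost of (1) with $\bar c$ in place of $c$.

**Proposition 1.** *A relaxed plan can be turned in $O(n)$ time into a plan of no greater cost.*

**Proof.** Period $t$ supplies $x_t^+$ and consumes $d_t+(-x_t)^+$. Match supply and consumption in chronological order. This gives $O(n)$ shipments, which carry $(X_t-D_t)^+$ units from $t$ to $t+1$ and $(D_t-X_t)^+$ units in the other direction.

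Cancel the shipments that feed a disposal. Cancelling a unit sent from $i$ to $t$ saves $p_i$ and the holding or backlogging costs on the way, and loses the refund $p_t$. The net saving is nonnegative because $t$ is not speculative. No further batch is needed. ∎

An *envelope* is the minimum of finitely many affine functions of one variable, which we call lines. We store its nonredundant lines in a balanced tree, in order of slope. We use the following known results.

**Proposition 2.**

*(i) [5, 12] The following operations on envelopes take logarithmic time and can be performed without destroying their operands: evaluation, splitting at a given slope, adding a line to the function, translating the argument, and taking the minimum of two envelopes such that every slope of one is at most every slope of the other.*

*(ii) [15] The subdivision of the plane induced by the minimum of $M$ affine functions of two variables has size $O(M)$ and can be computed in $O(M\log M)$ time.*

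*(iii) [1] The row minima of an $M\times M'$ Monge matrix can be found in $O(M+M')$ time and evaluations of entries.*

In (i), additions and translations are applied lazily, the minimum is the bridge search of [12], and operands are preserved by path copying.

## 3 Reduction of the State Space

### 3.1 Discrete Lotsizing with Backlogging

Let $Z$ minimize the objective of (1) over integer vectors with $Z_0=0$ and $Z_n=\lceil D_n\rceil$. Let $z_t=Z_t-Z_{t-1}$. The next result uses the standard technique of maintaining sorted slopes; compare [2].

**Proposition 3.** *$Z$ can be computed in $O(n\log n)$ time.*

**Proof.** Let $\Phi_t(q)$ be the least cost of periods $1,\dots,t$ with integer production totalling $q$. By induction $\Phi_t$ is convex, and its sorted list of increments arises from that of $\Phi_{t-1}$ in two steps. First insert $m_t$ copies of $f_t$ in sorted position. Then add $H_t(q)-H_t(q-1)$ to the $q$-th increment, which amounts to adding constants on at most three ranges.

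Store runs of equal increments in a balanced tree with subtree lengths and lazy offsets. Each period then takes $O(\log n)$ time. If $\theta_t$ increments of $\Phi_{t-1}$ are smaller than $f_t$, an optimal $z_t$ is the point of $[0,m_t]$ nearest to $Z_t-\theta_t$. This recovers $Z$ backwards. ∎

### 3.2 Proximity

Let $w(x)=\lceil x\rceil-x$ be the unused part of the last batch.

**Lemma 4.** *Let $\epsilon\in\{-1,1\}$ and let $I$ be a set of periods with $\epsilon\sum_{t\in I}(x_t-z_t)\ge1$. There are numbers $x'_t$ between $x_t$ and $z_t$, for $t\in I$, such that*

$$\epsilon(x_t-x_t')\ge0,\qquad \epsilon\sum_{t\in I}(x_t-x'_t)=1,\qquad \sum_{t\in I}f_tw(x'_t)\le\sum_{t\in I}f_tw(x_t).$$

**Proof.** We change only periods with $u_t=\epsilon(x_t-z_t)>0$. If some $u_t\ge1$, move that $x_t$ by one unit.

Otherwise take these periods in order of nonincreasing $f_t$ and move each $x_t$ to $z_t$, stopping when one unit has been moved in total. If $\epsilon=-1$, no $w(x_t)$ increases. If $\epsilon=1$, the first period $i$ is moved completely, which saves $f_i(1-u_i)$. Only the last period $j$ can be moved partly, and it moves by at most $1-u_i$. This costs at most $f_j(1-u_i)\le f_i(1-u_i)$. ∎

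The objective of (1) is lower semicontinuous, so the optimal plans form a compact set. Among those minimizing $\sum_t|X_t-Z_t|$, let $X^*$ be lexicographically smallest.

**Proposition 5.**

*(i) $|X^*_t-Z_t|<2$ for all $t$.*

*(ii) If $i<j$ are fractional in $X^*$, then $X^*_t\in\{D_t,Z_t\}$ for some $t$ with $i\le t<j$.*

**Proof.** (i) Write $X=X^*$ and $U=X-Z$. Suppose that $\epsilon U_\tau\ge2$ with $\epsilon=\pm1$. Let $[a,b]$ be the maximal interval containing $\tau$ on which $\epsilon U_t\ge1$. Since $U_0=0$ and $|U_n|<1$, we have $1\le a\le b<n$.

Apply Lemma 4 to $[a,\tau]$ with sign $\epsilon$ and to $[\tau+1,b+1]$ with sign $-\epsilon$. We obtain a plan $X'=X-\epsilon\phi$, where $0\le\phi_t\le1$, $\phi_\tau=1$, and $\phi$ vanishes outside $[a,b]$. This plan is strictly closer to $Z$ than $X$ is.

Let $\xi$ be uniform on $(0,1)$ and put $Z^\xi_t=Z_t+\epsilon\lceil\phi_t-\xi\rceil$. The production of $Z^\xi$ in period $t$ is the floor or the ceiling of $z_t+x_t-x'_t$, a number between $x_t$ and $z_t$. So $Z^\xi$ is feasible for the problem defining $Z$. Taking expectations and using the optimality of $Z$,

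$$\sum_t f_t(x_t-x'_t)+\sum_t\phi_t\big(H_t(Z_t+\epsilon)-H_t(Z_t)\big)\ge0 .\tag{2}$$

On $[a,b]$ we have $\epsilon U_t\ge1\ge\phi_t$, so convexity gives

$$H_t(X_t)-H_t(X'_t)\ge\phi_t\big(H_t(Z_t+\epsilon)-H_t(Z_t)\big).$$

Now $c_t(x)=f_tx+f_tw(x)$. By (2) and Lemma 4, $X'$ costs no more than $X$. This contradicts the choice of $X^*$.

(ii) Otherwise add a small $\eta$, of either sign, to $X^*_i,\dots,X^*_{j-1}$. The result is a plan. Its cost and its distance to $Z$ are affine in $\eta$, hence constant by the choice of $X^*$. Taking $\eta<0$ contradicts lexicographic minimality. ∎

Part (ii) is the usual regeneration property [7], adapted to our tie-breaking. Let $\mathcal R$ be the set of residues of $D_0=0,D_1,\dots,D_n$, and let $G=\mathcal R+\mathbb Z$. The residue of $X_t^*$ changes only in fractional periods. Hence $X^*_t$ belongs to

$$G_t=G\cap[Z_t-2,\,Z_t+2).$$

The elements of $G_t$ are the *states* at time $t$. We write the state $Z_t+i+\rho$ as $(i,\rho)$, with *level* $i\in\{-2,-1,0,1\}$ and $\rho\in\mathcal R$.

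## 4 Problems without Speculative Periods

### 4.1 Building Blocks

An *array* is a function $F:\mathcal R\to\mathbb R$. We need four operations.

- ADD$(F,\ell)$ returns $F+\ell$, for a line $\ell$.
- CLOSE$(F,\alpha)$ returns $\rho\mapsto\min\{\alpha,\min_{\rho'\ge\rho}F(\rho')\}$.
- SPLICE$(F,F',\theta)$ returns the array equal to $F$ for $\rho<\theta$ and to $F'$ for $\rho\ge\theta$.
- MIN$(F,I)$ returns the minimum of $F$ on an interval $I$, possibly a single point.

**Proposition 6.** *An array can be built from its values in $O(n\log n)$ time. In any sequence of polynomially many operations, each operation takes $O(\log^2n)$ time and leaves its operands intact.*

**Proof.** Fix a balanced binary tree whose leaves are the residues in order. Consider a node whose set of residues $I$ has extreme elements $\rho^-$ and $\rho^+$. For a function $F$ on $I$ define

$$(C_\mu F)(\rho)=\min_{\rho'\in I,\ \rho'\ge\rho}\big(F(\rho')-\mu(\rho'-\rho)\big),\qquad F^\#(\lambda)=\min_{\rho\in I}\big(F(\rho)-\lambda\rho\big).$$

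We take $C_{-\infty}$ to be the identity. A *tag* $(\mu,E,\ell)$ consists of a number $\mu\in\mathbb R\cup\{-\infty\}$, a possibly empty envelope $E$ with slopes at most $\mu$, and a line $\ell$. It acts by

$$F\mapsto\min(C_\mu F,E)+\ell .$$

A node stores its two children (a number, at a leaf) and a tag. It represents the function obtained by applying the tag to the concatenation of the functions of its children. It also stores the envelope $F^\#$ of the function it represents. Each of the following three steps uses $O(1)$ operations from Proposition 2(i).

*Composing tags.* The operator $C_\mu$ distributes over minima. Moreover $C_\mu C_{\mu'}=C_{\max(\mu,\mu')}$, and $C_\mu(F+\ell)=C_{\mu-s}F+\ell$ if $\ell$ has slope $s$. Let $\mu'$ be $\mu_2$ minus the slope of $\ell_1$. Then applying $(\mu_1,E_1,\ell_1)$ followed by $(\mu_2,E_2,\ell_2)$ is the same as applying

$$\big(\max(\mu_1,\mu'),\ \min(C_{\mu'}E_1,\,E_2-\ell_1),\ \ell_1+\ell_2\big).$$

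To obtain $C_{\mu'}E_1$, discard the lines of slope less than $\mu'$ and include the line of slope $\mu'$ through $(\rho^+,E_1(\rho^+))$. The resulting slopes are at least $\mu'$, and those of $E_2-\ell_1$ are at most $\mu'$. So their minimum can be formed.

*Updating $F^\#$.* Let $F_1=\min(C_\mu F,E)$. An affine or concave function on $I$ is minimized at an end point. Therefore

$$F_1^\#(\lambda)=\min\{F^\#(\lambda),\ F_1(\rho^-)-\lambda\rho^-,\ F_1(\rho^+)-\lambda\rho^+\}.$$

The two new lines have extreme slopes. They are found from $E$ and from $(C_\mu F)(\rho^-)=F^\#(\mu)+\mu\rho^-$; for the last line it suffices to use $E(\rho^+)$, since $F^\#$ already accounts for $F(\rho^+)$. Adding $\ell$ translates the graph of $F_1^\#$.

*Pushing a tag to the children.* Let the right child represent $F_2$. It receives $(\mu,E,\ell)$. The left child receives the same tag, with the line $\rho\mapsto F_2^\#(\mu)+\mu\rho$ included in $E$ if $\mu$ is finite. The node is then left with the identity tag. At such a node, $F^\#$ is the minimum of the children's envelopes, whose slopes are separated.

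ADD and CLOSE apply a tag at the root. SPLICE pushes tags along the path to $\theta$ in both trees and reassembles the subtrees hanging from this path. MIN pushes tags along two paths and evaluates $F^\#(0)$ at $O(\log n)$ nodes. Nodes are copied before they are changed. Building proceeds from the leaves upwards.

It remains to bound the envelopes. Each $F^\#$ has at most $|I|$ lines. Each slope in a tag is determined by one CLOSE operation absorbed in that tag: it is minus the total slope of the ADD operations absorbed before it. Parallel lines are redundant, so all envelopes have polynomial size. ∎

A *sweep* from time $a$ to time $b$ is given by a *start function* $F_a:G_a\to\mathbb R\cup\{\infty\}$ and by a designation of each period $a+1,\dots,b$ as *loose* or *tight*. Only nonspeculative periods may be loose. In a loose period let $\hat c_t=\bar c_t$. In a tight period let $\hat c_t(x)=f_tx$ for $x\in\{0,\dots,m_t\}$, and $\hat c_t(x)=\infty$ otherwise. The sweep computes

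$$F_t(v)=H_t(v)+\min_{u\in G_{t-1}}\big(F_{t-1}(u)+\hat c_t(v-u)\big),\qquad v\in G_t.\tag{3}$$

A sweep is *simple* if $F_a$ is infinite outside one level. Every sweep is the pointwise minimum of four simple sweeps.

To analyse a simple sweep, we write cumulative production as installed capacity minus unused capacity. A *lift* up to time $t$ is a sequence $(Y_j,W_j)_{a\le j\le t}$ with $Y_j\in\mathbb Z$, $Y_j-W_j\in G_j$ and $F_a(Y_a-W_a)<\infty$, such that

$$0\le Y_j-Y_{j-1}\le m_j,\qquad W_j\ge W_{j-1}\quad\text{(with equality if $j$ is tight)}.$$

Its cost is

$$F_a(Y_a-W_a)+\sum_{j=a+1}^t\big(f_j(Y_j-Y_{j-1})+H_j(Y_j-W_j)\big).$$

For any integer $y$, the value $F_t(v)$ is the least cost of a lift ending in $(y,y-v)$.

**Lemma 7.** *Consider a simple sweep.*

*(i) The componentwise minimum and maximum of two lifts are lifts, and their total cost is at most that of the original two.*

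*(ii) If $F_t$ is finite on two levels $i<i'$, then $F_t(i',\rho)-F_t(i,\rho)$ is nondecreasing in $\rho$.*

**Proof.** (i) The difference constraints are preserved, and so is the sum of the linear terms. If the pairs $(Y_j,W_j)$ and $(Y'_j,W'_j)$ are comparable, the same two states occur at time $j$.

Otherwise, say $Y_j<Y'_j$ and $W_j>W'_j$. The new states $Y_j-W'_j$ and $Y'_j-W_j$ lie in $G$, lie between the old states, and have the same sum. So they belong to $G_j$, and the convexity of $H_j$ gives the inequality. This case cannot occur for $j=a$, because the old states would differ by more than 1.

(ii) Let $\rho<\rho'$. Apply (i) to optimal lifts ending in $(Z_t+i,-\rho)$ and $(Z_t+i',-\rho')$. This gives $F_t(i,\rho')+F_t(i',\rho)\le F_t(i,\rho)+F_t(i',\rho')$. ∎

The proof uses only that each $G_j$ is a finite interval of $G$, and it also applies with time reversed.

**Proposition 8.** *Once its start function is stored in arrays, a sweep over $B$ periods takes $O(B\log^3n)$ time. Afterwards, the minimum of any $F_t$ over an interval of states is available in $O(\log^2n)$ time, and an optimal path to a given state in $O(B\log^3n)$ time.*

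**Proof.** We may assume that the sweep is simple. Replace the infinite values on the starting level by a number $\Omega$ that exceeds all finite start values by more than $2\sum_t(f_tm_t+\max_{G_t}|H_t|)$. Values derived from $\Omega$ can then be recognized and reported as $\infty$. After this replacement, each level of each $F_t$ is entirely finite or entirely infinite. We keep one array for each finite level.

If $t$ is tight, let $\tilde F=F_{t-1}$. If $t$ is loose, let

$$\tilde F(u)=\min\{F_{t-1}(u'):u'\in G_{t-1},\ u'\ge u\}$$

on the levels $-3,\dots,1$. This takes $O(1)$ array operations. In both cases (3) becomes

$$F_t(i,\rho)=H_t(Z_t+i+\rho)+\min_{i':\ 0\le z_t+i-i'\le m_t}\big(\tilde F(i',\rho)+f_t(z_t+i-i')\big).\tag{4}$$

Levels below $-3$ are not needed in a loose period. They would have the same value of $\tilde F$ as level $-3$, which uses fewer batches, and $z_t+i+3\ge0$.

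Lemma 7(ii) applies to $\tilde F$, since in the loose case $\tilde F$ results from an extra loose period with no cost and no batches. Hence the smallest minimizer $i'$ in (4) is nonincreasing in $\rho$. Its $O(1)$ changes are found by binary search in $O(\log^3n)$ time. Each level of $F_t$ is then assembled by $O(1)$ calls to ADD and SPLICE, with a further cut at the residue of $D_t$.

All arrays are kept, which gives the minimum queries. To find a predecessor of a state $v$, note that $\hat c_t(v-u)$ depends only on the level of $u$ and on whether its residue is below, at or above that of $v$. So $O(1)$ minimum queries and one binary search suffice. ∎

**Observation 1.** Suppose that all periods are tight and that the start function is zero on one level and infinite elsewhere. Then only ADD and SPLICE are used, with $O(B)$ splice points in total. On every level, each $F_t$ is affine or infinite between consecutive splice points. The same procedure, run backwards, computes the least cost of reaching a given level at time $b$ through tight periods, and the same statement holds for it.

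### 4.2 Constant Capacity Lotsizing with Wagner-Whitin Costs and Backlogging

**Proposition 9.** *If $k=0$, then LSB can be solved in $O(n\log^3n)$ time.*

**Proof.** Compute $Z$. Sweep from 0 to $n$ with all periods loose, with $F_0(0)=0$ and $F_0=\infty$ elsewhere. Since $X^*_t\in G_t$ for all $t$, the value $F_n(D_n)$ is at most the optimal value of LSB. Recover a relaxed plan of cost $F_n(D_n)$ and apply Proposition 1. ∎

## 5 Problems with Speculative Periods

### 5.1 Building Blocks

A speculative period that is fractional cannot be handled by a sweep. We shall restart sweeps after such periods, using a coarse partition of the residues.

Let $\Sigma\subseteq\mathcal R$ contain 0. A *gap* is a maximal run of consecutive residues outside $\Sigma$. A *cell* is a gap or a single element of $\Sigma$.

**Lemma 10.** *Consider a simple sweep from $a$ to $b$. Suppose that $\Sigma$ contains the residues of $D_{a+1},\dots,D_b$, and that on each cell the start function is affine or identically infinite. Let $M=|\Sigma|+b-a$. Then on each gap of each level, $F_b$ is identically infinite or a minimum of lines. There are $O(M)$ lines in total. Given the start function cell by cell, they can be found in $O(M\log^3n)$ time.*

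**Proof.** By induction, each $F_t$ is concave or identically infinite on each gap of each level. Indeed, if $F_{t-1}$ has this property, then $\tilde F$ on a gap is the minimum of $F_{t-1}$ and a constant. Formula (4) then takes a minimum and adds a function that is affine on the gap.

Fix a level at time $b$ and consider its states $v$ with $F_b(v)<\infty$. By Lemma 7(i), among the optimal lifts with a given end pair there is a componentwise least one. This lift is nondecreasing in the end pair. To see this, take the least optimal lifts for two comparable end pairs. Their minimum is optimal for the smaller pair, so it equals the first lift.

Let $\omega(v)$ be the least optimal lift ending in $(0,-v)$. For $v'<v$ on our level we have $(0,-v)\le(0,-v')\le(1,1-v)$. Adding 1 to all components of a lift does not change its cost. Therefore

$$\omega(v)\le\omega(v')\le\omega(v)+\mathbf 1 .$$

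As $v$ runs through the level, each $Y_j$ thus changes at most once, and the cell of the starting state $Y_a-W_a$ changes $O(|\Sigma|)$ times. Cutting at these changes and between cells divides the level into $O(M)$ intervals.

We claim that $F_b$ is convex on each interval. Take $v_1<v_2<v_3$ in it, and form the convex combination of $\omega(v_1)$ and $\omega(v_3)$ that ends in $(0,-v_2)$. The two lifts have the same $Y$ and start in the same cell. So the cost of the combination is at most the corresponding combination of $F_b(v_1)$ and $F_b(v_3)$.

Now round each $W_j$ to one of its two neighbours in $-G$. Round upwards when its relative position between them exceeds a common uniform $\xi\in(0,1)$. This rounding is monotone and stays between $\omega(v_3)$ and $\omega(v_1)$, so it yields a lift. It preserves the expected cost, because $H_j$ is affine between neighbouring points of $G$ and $F_a$ is affine on the starting cell. The claim follows.

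Being both convex and concave, $F_b$ is affine on each interval. So there are $O(M)$ maximal collinear runs of points within gaps. On a gap, $F_b$ is the minimum of the lines through its runs.

The start array is obtained by $O(|\Sigma|)$ operations from a zero array, which is built once for the whole algorithm. After the sweep, concavity lets us find the end of each run by binary search, in $O(\log^3n)$ time. ∎

The second building block handles a change of residue within one gap.

**Lemma 11.** *Let $u_1<\dots<u_N$ be points with weights $w_i\in\mathbb R\cup\{\infty\}$. Let $K$ be the minimum of $M$ given affine functions $\pi(u,v)=\alpha_\pi+\beta_\pi u+\gamma_\pi v$. The values $\min_{i<j}(w_i+K(u_i,u_j))$, for all $j$, can be computed in $O((N+M)\log^2(N+M))$ time. By reflection, the same holds with $i>j$.*

**Proof.** Remove duplicate functions. By Proposition 2(ii), we can cover the triangle $u_1\le u\le v\le u_N$ with convex regions $R_\pi$, of total size $O(M)$, such that $K=\pi$ on $R_\pi$. Discard the functions with no region. Let $l_\pi$ be the least $v$ and $r_\pi$ the greatest $u$ on $R_\pi$.

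Build a balanced binary tree on the points. At each node we treat the pairs with $i$ in the left child and $j$ in the right child. Let the points of the node span $[u',u'']$. Call $\pi$ *short* if $l_\pi$ or $r_\pi$ lies in $[u',u'']$, and *long* if $l_\pi<u'$ and $r_\pi>u''$. If $R_\pi$ contains a pair of the node, then $l_\pi\le u''$ and $r_\pi\ge u'$, so $\pi$ is short or long.

*Short functions.* For each short $\pi$, compute $\min_i(w_i+\beta_\pi u_i)$ by binary search on the lower convex hull of the weighted points of the left child. This turns $\pi$ into a line in $v$. Evaluate the envelope of these lines at the points of the right child. A function is short for at most two nodes at each depth, so each depth takes $O((N+M)\log(N+M))$ time.

*Long functions.* The region of a long $\pi$ contains a point $A_\pi$ with both coordinates below $u'$, and a point $A'_\pi$ with both coordinates above $u''$. Suppose that two long functions satisfy $\beta_\pi\ge\beta_{\pi'}$ and $\gamma_\pi\ge\gamma_{\pi'}$. Their gradients differ, since they are distinct and both attain the minimum somewhere. Then

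$$0\le(\pi-\pi')(A_{\pi'})<(\pi-\pi')(A'_\pi)\le0,$$

which is impossible. So $\gamma_\pi$ strictly decreases as $\beta_\pi$ increases among the long functions.

Let $K'$ be their minimum. Take $u<\bar u$ and $v<\bar v$. Let $\pi$ attain $K'$ at $(u,v)$ and let $\pi'$ attain it at $(\bar u,\bar v)$. Use these two functions at $(u,\bar v)$ and $(\bar u,v)$ instead. Depending on the assignment, their sum changes by $(\gamma_\pi-\gamma_{\pi'})(\bar v-v)$ or by $(\beta_\pi-\beta_{\pi'})(\bar u-u)$. One of these is nonpositive. Hence, after deleting the points $i$ of infinite weight and reversing the order of the others, the matrix $w_i+K'(u_i,u_j)$ is Monge.

To evaluate an entry, consider the line $u+v=\text{const}$ through $(u_i,u_j)$. It separates $A_\pi$ from $A'_\pi$, so it meets the region of every long function. Along this line, every long function therefore touches $K'$, and the slopes $\beta_\pi-\gamma_\pi$ are in the same order as the $\beta_\pi$. The crossing points of consecutive functions are thus monotone, and binary search finds $K'(u_i,u_j)$ in $O(\log M)$ time.

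At a given depth, each function is long for a consecutive range of nodes. Visit these nodes from left to right, keeping the long functions in a search tree ordered by $\beta_\pi$, and apply Proposition 2(iii) at each node. This also takes $O((N+M)\log(N+M))$ time per depth. ∎

### 5.2 Constant Capacity Lotsizing with Backlogging

Consider a *block* of periods $a+1,\dots,b$, and let $B=b-a$. Let $j_1<\dots<j_\kappa$ be its speculative periods. Put $e_q=j_{q+1}-1$ for $q<\kappa$ and $e_\kappa=b$. Given labels $L_a$ on $G_a$, we compute labels $L_b$ on $G_b$.

Let $P^{i}_t$ be the sweep from time $a$ with all periods tight, starting from zero on level $i$ and infinity elsewhere. Let $Q^i_t$ be the least cost of going from a state at time $t$ to level $i$ at time $b$, with all periods tight. Let $\Sigma$ consist of 0, the residues of $D_a,\dots,D_b$, and the splice points of these eight sweeps. By Observation 1, $|\Sigma|=O(B)$, and all $P_t^i$, $Q_t^i$ and $H_t$ are affine or infinite on each gap of each level.

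Let $F^0$ be the sweep from $L_a$ through the block in which exactly the speculative periods are tight. For $q=1,\dots,\kappa$, let $F^q$ be the sweep from $j=j_q$ to $e_q$ with all periods loose and start function

$$F^q_j(v)=H_j(v)+\min_u\Big(\min\{F^0_{j-1}(u),F^{q-1}_{j-1}(u)\}+c_j(v-u)\Big).\tag{5}$$

Here $u$ ranges over the states of $G_{j-1}$ whose residue is not in a common gap with that of $v$.

Finally, let $L_b(i,\rho)$ be the least of the following three values:

$$F^0_b(i,\rho),\tag{6}$$

$$\min_{q\ge1,\ i'}\big(F^q_{e_q}(i',\rho)+Q^i_{e_q}(i',\rho)\big),\tag{7}$$

$$\min\Big(L_a(i_0,\rho_0)+P^{i_0}_{j-1}(i_1,\rho_0)+c_j(z_j+i_2-i_1+\rho-\rho_0)+H_j(Z_j+i_2+\rho)+Q^i_j(i_2,\rho)\Big).\tag{8}$$

The value (8) is used only when $\rho$ lies in a gap. Its minimum is over the speculative periods $j$ of the block, the levels $i_0,i_1,i_2$, and the residues $\rho_0\ne\rho$ in that gap.

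**Proposition 12.**

*(i) Every finite $L_b(v)$ equals some $L_a(u)$ plus the cost $\sum_t(\bar c_t+H_t)$ of a path from $u$ to $v$ through the block.*

*(ii) $L_b(X^*_b)$ is at most $L_a(X^*_a)$ plus the cost of $X^*$ in the block.*

*(iii) $L_b$ can be computed in $O((n+\kappa B)\log^3n)$ time.*

**Proof.** (i) Each of (5)–(8) concatenates such paths, since $\hat c_t$ and $c_t$ agree with $\bar c_t$ wherever they are finite.

(ii) By Proposition 5(ii), the residue of $X^*_t$ lies in $\Sigma$ whenever $j\le t<j'$ for two fractional periods $j,j'$ of the block. If no speculative period of the block is fractional, then (6) gives the bound. Otherwise let $j_q$ be the first fractional one.

*Case 1: the residues of $X^*_{j_q-1}$ and $X^*_{j_q}$ lie in a common gap.* Neither residue is in $\Sigma$, so the block has no other fractional period. Then (8) gives the bound.

*Case 2: they do not.* The sweep $F^0$ accounts for $X^*$ up to time $j_q-1$, and (5) accounts for period $j_q$. Let $j'$ be the last fractional period of the block, and let $q'$ be the largest index with $j_{q'}\le j'$. For $q<\bar q\le q'$ we have $j_q\le j_{\bar q}-1<j'$, so the residue of $X^*_{j_{\bar q}-1}$ lies in $\Sigma$. Thus (5) also accounts for period $j_{\bar q}$. By induction, $F^{q'}$ accounts for $X^*$ up to time $e_{q'}$. No later period of the block is fractional, so (7) gives the bound.

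(iii) The sweeps $P^i$, $Q^i$ and $F^0$, and the values (6), take $O(n\log^3n)$ time. Two evaluations give the affine formula for $P^i_t$ or $Q^i_t$ on a gap.

In (5), the term $c_j(v-u)$ depends only on the two levels and on the order of the two cells. So it suffices to query the minima of $F^0_{j-1}$ and $F^{q-1}_{j-1}$ on each cell of each level, and to form prefix and suffix minima over the cells. This takes $O(B\log^2n)$ time. The resulting start function is affine or infinite on each cell.

Apply Lemma 10 to the four simple sweeps that make up $F^q$. In $O(B\log^3n)$ time we obtain $O(B)$ lines describing $F^q_{e_q}$ on the gaps. Over all $q$, the value (7) on the gaps is then described by $O(\kappa B)$ lines. We form their envelope for each gap and level and evaluate it at every residue of the gap. On $\Sigma$ we evaluate (7) directly, with $O(\kappa B)$ queries.

For (8), fix a gap, the levels $i_0$ and $i$, and the sign of $\rho-\rho_0$. Then the term $c_j$ is constant for each choice of $j,i_1,i_2$. So (8) is an instance of Lemma 11 with weights $L_a(i_0,\cdot)$ and $O(\kappa)$ affine functions. There are $O(B)$ gaps, containing at most $n$ residues in total. Hence (8) takes $O((n+\kappa B)\log^2n)$ time. ∎

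SOLVE-LSB

1. Compute $Z$, sort $\mathcal R$, find the speculative periods, and set $\nu\leftarrow\lceil\sqrt{k+1}\,\rceil$.
2. Cut the horizon after every $\lceil n/\nu\rceil$-th period and after every $\nu$-th speculative period.
3. Set $L_0(0)\leftarrow0$, and $L_0(v)\leftarrow\infty$ for $v\ne0$.
4. For each block, in chronological order, compute $L_b$ from $L_a$ by (5)–(8).
5. Trace back a relaxed plan of cost $L_n(D_n)$.
6. Return the plan obtained from it by Proposition 1.

**Theorem 13.** *SOLVE-LSB finds an optimal solution of LSB in $O(n\sqrt{k+1}\,\log^3n)$ time. In particular, every instance is solved in $O(n^{3/2}\log^3n)$ time.*

**Proof.** By Proposition 12(i), $L_n(D_n)$ is the cost of a relaxed plan. By Proposition 12(ii), it is at most the optimal value of LSB. So the plan returned is optimal.

There are $O(\nu)$ blocks, each with $B\le\lceil n/\nu\rceil$ and $\kappa\le\nu$. Hence $\kappa B=O(n)$, and each block takes $O(n\log^3n)$ time.

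For line 5, record which term attains each minimum in (5)–(8). Within sweeps, use Proposition 8. Tracing back then takes $O(\log^3n)$ time per period. ∎

The theorem also covers problems without backlogging. Since $X^*_t\in G$, any positive backlog of $X^*$ is at least the smallest distance $\delta$ between two points of $G$. It therefore suffices to take every $g_t$ larger than $1/\delta$ times a bound on the range of the remaining costs. For $g_t$ large enough, only the first condition of Definition 1 matters.

### 5.3 A Reduction from Minimum Weight Triangle

We now relate the factor $\sqrt k$ to a basic graph problem. Let $1\le q\le N$. Let $\alpha_{ij},\beta_{je},\gamma_{ei}$ be integers in $[0,W]$, where $W\ge1$, $1\le i\le N$ and $1\le j,e\le q$. The minimum weight triangle problem asks for $\min_{i,j,e}(\alpha_{ij}+\beta_{je}+\gamma_{ei})$.

**Proposition 14.** *In $O(Nq)$ time one can construct an instance of LSB with $n=O(Nq)$, $k\le q^2+2$ and all $m_t=1$, whose optimal value is the minimum triangle weight plus a known constant. Its data have $O(\log(2NW))$ bits. The optimal value is unchanged if backlogging is forbidden.*

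**Proof.** We first encode the triangles in an auxiliary problem. Let $\Lambda=2qW+1$ and $\psi(x)=\Lambda x-Wx^2$. For $1\le e<q$ let $\delta_{ei}=W+\gamma_{e+1,i}-\gamma_{ei}\ge0$. Put

$$w_{ij}=\alpha_{ij}+\gamma_{1i}-\psi(j)-\sum_{e<q}\sum_{i'>i}\delta_{ei'},\qquad w^*=\max|w_{ij}|,\qquad T=w^*+(q+3)W.$$

Define *sinks* $v_i=(i-1)T+q$ and *sources* $u_{ij}=v_i-j$. These are distinct integers in $[0,V]$, where $V=v_N$, and $0$ is a source. On $[0,V]$ define the following functions.

- $\Psi_0(\xi)=w_{ij}+4T(\xi-u_{ij})$, where $u_{ij}$ is the largest source not exceeding $\xi$.
- $\Psi_e(\xi)=\sum_{i:\,v_i>\xi}\delta_{ei}$ for $0<e<q$.
- $\Psi_q(\xi)=4T(\xi-v)$, where $v$ is the largest of $-1,v_1,\dots,v_N$ not exceeding $\xi$.

Let $J_e(0)=0$ and, for integers $x\ge1$,

$$J_e(x)=\min_{1\le j\le q}\big(2T-(e-1)W+Wj^2+\beta_{je}+(\Lambda-2Wj)x\big).\tag{9}$$

The $j$-th term equals $2T-(e-1)W+\psi(x)+W(x-j)^2+\beta_{je}$. So for $x\le q$ the minimum is attained at $j=x$. Moreover $J_e(x)\ge2T-qW+x$ for all $x\ge1$.

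The auxiliary problem is to minimize

$$\sum_{e=0}^q\Psi_e(\xi_e)+\sum_{e=1}^qJ_e(\xi_e-\xi_{e-1})$$

over integers $0\le\xi_0\le\dots\le\xi_q\le V$. A sequence with a single jump, from $u_{ij}$ to $v_i$ at step $e$, costs $2T+\alpha_{ij}+\beta_{je}+\gamma_{ei}$, which is at most $2T+3W$.

Every other sequence costs more than $2T+3W$. Indeed, $\Psi_0\ge-w^*$ and all other terms are nonnegative. Starting at a nonsource or ending at a nonsink gives a cost of at least $4T-w^*$. Two jumps give at least $4T-2qW-w^*$. A single jump from $u_{ij}$ to $v_{i'}$ with $i'>i$ gives more than $3T-qW-w^*=2T+3W$. So the auxiliary optimum is $2T$ plus the minimum triangle weight.

After $4T\xi$ is subtracted from $\Psi_0$ and $\Psi_q$, each $\Psi_e$ is a nonincreasing step function. It is thus a constant plus a sum of *steps*, each costing some $\delta\ge0$ when $\xi$ is below some threshold $\theta\in[0,V]$. There are $\Gamma=O(Nq)$ steps in total.

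We build an instance with batch size $C$, which is normalized at the end. Let $m_t=1$, $h_t=0$ and $g_t=C$. The constants $\Pi$, $\sigma$ and $C$ are chosen below. The periods come in the following order.

1. An opening period has unit cost $\Pi+4T$, no set-up cost and no demand. It is followed by one *pair* of periods for each step of $\Psi_0$.
2. For $e=1,\dots,q$, there is one period for each line in (9). It has no demand, its set-up cost is the intercept, and its unit cost is $\Pi$ plus the slope. These $q$ periods are followed by one pair for each step of $\Psi_e$.
3. A closing period has unit cost $\Pi-4T$, no set-up cost and demand $V$.

Suppose that the $l$-th pair of the horizon represents the step $(\delta,\theta)$. Its two periods have unit cost 0 and demands $\theta$ and $C-\theta$. Their set-up costs are $(\Gamma+1-l)\sigma+\delta$ and $(\Gamma+1-l)\sigma$ respectively.

Call an integral solution *regular* if it has no backlog and each pair produces $C$ with exactly one set-up. A pair then leaves the stock unchanged, and it must use its first period exactly when the incoming stock is below $\theta$. The other periods produce $V$ in total. The stocks entering the successive groups of pairs form a sequence $\xi_0\le\dots\le\xi_q$. The cheapest way to add $x$ units in the $e$-th group of $q$ periods costs $\Pi x+J_e(x)$.

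Hence the best regular solution costs $\sigma\Gamma(\Gamma+1)/2+\Pi V+\Delta$. Here $\Delta$ is the auxiliary optimum plus a known constant that does not depend on $\Pi$, $\sigma$ or $C$. Take a known integer bound $\bar\Delta\ge\max(\Delta,0)$, and choose in turn the least integers with

$$\Pi>4T(V+1)+\bar\Delta,\qquad \sigma>\Pi V+\bar\Delta,\qquad C>U:=\sigma\Gamma(\Gamma+1)/2+\Pi V+\bar\Delta .$$

All costs are now nonnegative. For fixed set-ups the problem is a flow problem with integer data, so it has an integral optimal solution, of cost at most $U$. We show that this solution is regular.

It has no backlog, since $g_t>U$. It produces less than $C$ outside the pairs, since each such unit costs at least 1. So the number $n_l$ of set-ups in the first $l$ pairs is at least $l$. These set-ups cost at least $\sigma\sum_l n_l$, and the choice of $\sigma$ forces $n_l=l$ for all $l$. If some pair produced less than $C$, at least $V+1$ units would be produced outside the pairs. They would cost at least $(\Pi-4T)(V+1)>\Pi V+\bar\Delta$, and the total would exceed $U$.

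Finally, the periods in pairs have the lowest unit cost and are not speculative. Hence $k\le q^2+2$. ∎

The constructed instance has $n\sqrt k=O(Nq^2)$, the order of the number of triangles. Taking $q=N$ gives the following consequence.

**Corollary 15.** *Let $\eta\ge0$. If LSB can be solved in $n^{1+o(1)}(k+1)^\eta$ time, or in $n^{1+\eta+o(1)}$ time, then minimum weight triangle with $N$ vertices per part and polynomially bounded integer weights can be solved in $N^{2+2\eta+o(1)}$ time. This holds even if the lotsizing algorithm is restricted to $m_t=1$ and no backlogging.* ∎

## 6 Perspectives

Corollary 15 does not prove that the exponent in Theorem 13 is optimal. Alman and Vassilevska Williams [3] recently showed that minimum weight triangle can be solved in truly subcubic time, by algebraic methods. No truly subcubic combinatorial algorithm is known, even for detecting a triangle in an unweighted graph. The corollary shows that a combinatorial algorithm for LSB with any $\eta<1/2$ would provide one. It also shows that a near-linear algorithm for all instances of LSB would solve minimum weight triangle in near-quadratic time. Whether algebraic methods can bring LSB below the exponent $3/2$ is open.

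A second question concerns the parameter. One very cheap period can make many others speculative. It would be interesting to obtain a near-linear bound when the Wagner-Whitin inequalities fail for only a bounded number of pairs of consecutive periods.

Finally, we have not tried to minimize the logarithmic factors. We do not know whether the case $k=0$ can be solved in $O(n\log n)$ time.
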